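# A SHORT PROOF OF THE REGRET BOUNDS FOR SAFE LINEAR THOMPSON SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit Safe-LTS, the Thompson Sampling algorithm of Moradipari, Alizadeh and Thrampoulidis for linear bandits with an unobserved linear safety constraint, and give a short proof of its high-probability regret bounds. We compare the learner with one fixed multiple of the optimal action. Two deterministic inequalities and one exponential moment of a binary variable then control the cost of exploration. A single argument yields both the $\widetilde{\mathcal O}(\sqrt T)$ problem-dependent bound and the $\widetilde{\mathcal O}(T^{2/3})$ general bound. It also improves the dependence on the anti-concentration probability from $1/p$ to $1/\sqrt p$, and shows that the general rate does not require inflated perturbations.

***Index Terms*—** linear bandits, Thompson Sampling, safety constraints, regret analysis.

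## 1. INTRODUCTION

In a stochastic linear bandit, a learner repeatedly selects a vector and receives a noisy linear function of it as a reward. Upper confidence bound algorithms have short analyses because they are optimistic in every round [1, 2]. Linear Thompson Sampling (LTS) is only guaranteed to be optimistic with some probability $p$, so its analysis must account for the other rounds. This is done with saturated actions in [3], and with convex analysis and conditioning on optimism in [4]. The most concise high-probability analysis that we know, by Lee and Oh [5], uses Markov's inequality instead. Hamidi and Bayati [6] give a short analysis of the expected regret. The recent works [7, 8] avoid the issue by changing the algorithm.

We consider the safety-constrained model of Amani et al. [9]. For this model, Moradipari et al. [10] introduced Safe-LTS. They bound its regret by $\widetilde{\mathcal O}(\sqrt T)$ when the constraint is inactive at the optimum (their Theorem 3.2), and by $\widetilde{\mathcal O}(T^{2/3})$ otherwise. Their proof establishes an optimism lemma separately in the two cases and then invokes the analysis of [4]. Thompson Sampling with noisy observations of the constraint is studied in [11, 12].

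The proofs in [3, 4, 5], and hence in [10], share three probabilistic steps. They show that a sample is simultaneously optimistic and concentrated with constant probability. They deduce a regret bound in terms of the *conditional expectation* of the played action's confidence width. Finally, they use martingale concentration to return to the realized widths.

We replace these three steps by one, Lemma 3.2, which concerns only a sequence of coin flips. The distribution of the action chosen by Thompson Sampling never enters. We also dispense with the enlarged confidence region, the time-varying scaling, the condition-number estimate and the case distinction of [10]. We cite only two results without proof, both also used in [10]: the least-squares confidence ellipsoid and the matrix Chernoff inequality.

The ingredients have precedents. Scaling the optimal action toward the origin at an additive cost is from [9]. Using the largest lower confidence bound as a baseline, and comparing squared distances to it, is from [6]; Lemma 3.1 is a pathwise form of that comparison. Testing optimism in a single direction appears in [3, 5, 10], and charging other rounds to favorable ones appears in [4, 12]. Lemma 3.2 is the standard Chernoff argument for adapted sequences, cf. [13]. Our contribution is to combine them so that the intermediate steps above are no longer needed.

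### 1.1. Safe stochastic linear bandit problem

**Reward.** In round $t$ the learner picks $x_t\in\mathcal D_0\subset\mathbb R^d$ and receives $r_t=x_t^\top\theta_\star+\xi_t$, where $\theta_\star$ is unknown and $\xi_t$ is noise.

**Safety constraint.** An action $x$ is *safe* if $x^\top B\theta_\star\le z$, for a given matrix $B$ and a given $z>0$. The reward is the only feedback.

**Goal.** Let $x_\star$ maximize $x^\top\theta_\star$ over the safe actions in $\mathcal D_0$. The learner should play only safe actions and keep the regret
$$R(T)=\sum_{t=1}^T(x_\star-x_t)^\top\theta_\star$$
small. The *safety gap* is $\Delta=z-x_\star^\top B\theta_\star\ge0$.

## 2. SAFE LINEAR THOMPSON SAMPLING ALGORITHM

We recall the algorithm of [10]. For $\lambda>0$, let
$$A_t=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad \hat\theta_t=A_t^{-1}\sum_{s<t}r_sx_s .$$
We write $\|x\|_A=\sqrt{x^\top Ax}$ and $a_+=\max\{a,0\}$. The seed set $\mathcal D^w$, the radii $\beta_t$ and the perturbations $\eta_t$ are specified below.

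> **Algorithm 1: Safe-LTS [10]**
>
> **Input:** $\delta\in(0,1)$, $T>T'\ge1$, $\lambda>0$. Put $\delta'=\delta/(6T)$.
>
> **For** $t\le T'$: draw an i.i.d. parameter $\tilde\theta_t$ and play a maximizer $x_t$ of $x^\top\tilde\theta_t$ over $\mathcal D^w$.
>
> **For** $T'<t\le T$:
> 1. Form $\mathcal C_t=\{v:\|v-\hat\theta_t\|_{A_t}\le\beta_t\}$.
> 2. Form $\mathcal D_t^s=\{x\in\mathcal D_0: x^\top Bv\le z\text{ for all }v\in\mathcal C_t\}$.
> 3. Draw $\eta_t$ and put $\tilde\theta_t=\hat\theta_t+\beta_tA_t^{-1/2}\eta_t$.
> 4. Play a maximizer $x_t$ of $x^\top\tilde\theta_t$ over $\mathcal D_t^s$.

### 2.1. Model assumptions

Let $\mathcal F_t$ be generated by all samples, actions and rewards of the first $t$ rounds. The assumptions are those of [10].

**Assumption 1.** *For all $a\in\mathbb R$, $\ \mathbb E[e^{a\xi_t}\mid\mathcal F_{t-1},x_t]\le e^{a^2R^2/2}$.*

**Assumption 2.** *We have $\|\theta_\star\|_2\le S$, and every $x\in\mathcal D_0$ satisfies $\|x\|_2\le L$ and $x^\top\theta_\star\le1$. Here $S,L>0$.*

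**Assumption 3.** *The set $\mathcal D_0$ is compact and convex, and $0\in\mathcal D_0$.*

In particular, $\mathcal D_t^s$ is always compact and contains $0$.

### 2.2. Pure exploration phase

The seed set $\mathcal D^w\subset\mathcal D_0$ is a known ball of safe actions centered at the origin. The parameters drawn in this phase have a density, so $x_1,\dots,x_{T'}$ are i.i.d. with $\lambda_-:=\lambda_{\min}(\mathbb E[x_1x_1^\top])>0$.

For i.i.d. vectors of norm at most $L$, the matrix Chernoff inequality [14, Theorem 1.1] gives
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_{t\le T'}x_tx_t^\top\Big)\le\frac{\lambda_-T'}2\Big)\le d\,e^{-\lambda_-T'/(8L^2)}. \tag{1}$$
We assume throughout that
$$T'\ge\frac{8L^2}{\lambda_-}\log\frac{2d}\delta, \tag{2}$$
which makes the right side of (1) at most $\delta/2$. This is the requirement that [10] inherits from [9], with half of the failure probability assigned to it.

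### 2.3. Safe exploration-exploitation phase

The confidence radius is
$$\beta_t=R\sqrt{d\log\frac{1+(t-1)L^2/\lambda}{\delta'}}+\sqrt\lambda\,S .$$
Under Assumptions 1 and 2, [2, Theorem 2] states that
$$\mathbb P(\theta_\star\in\mathcal C_t\text{ for all }t)\ge1-\delta'. \tag{3}$$
(For $d=1$, the derivation in [2] requires reading the factor $d$ in $\beta_t$ as $2$. This changes nothing below.)

**Definition 2.1.** Let $k_t\ge1$ be a deterministic nondecreasing sequence. The perturbations have *scale* $k_t$ if each $\eta_t$ is independent of $\mathcal F_{t-1}$ and there are constants $p,c,c'>0$ such that, for all unit vectors $u$ and all $s\in(0,1)$,
$$\mathbb P(u^\top\eta_t\ge k_t)\ge p, \tag{4}$$
$$\mathbb P\Big(\|\eta_t\|_2>k_t\sqrt{cd\log(c'd/s)}\Big)\le s. \tag{5}$$

In [10], $k_t=1$ when $\Delta>0$, and $k_t$ is given by (13) below when $\Delta=0$. We allow any scale.

## 3. REGRET ANALYSIS

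In this section, $t$ and all sums range over the $n=T-T'$ rounds of the second phase. Let $w_t=\|x_t\|_{A_t^{-1}}$, and define the constants
$$\beta=\beta_T,\qquad \gamma=\beta k_T\sqrt{cd\log(c'd/\delta')},\qquad \mu=\lambda+\frac{\lambda_-T'}2,$$
$$\rho=\frac L{\sqrt\mu},\qquad h=2\beta\rho\|B\|_2,\qquad \Lambda=d\log\frac{d\lambda+TL^2}{d\mu}.$$
By (2), $\rho\le1$. Let $\mathcal E$ be the event that, for all $t$,
$$A_t\succeq\mu I,\qquad \|\hat\theta_t-\theta_\star\|_{A_t}\le\beta_t,\qquad \|\tilde\theta_t-\hat\theta_t\|_{A_t}\le\gamma .$$
By (1), (3) and (5), $\mathcal E$ fails with probability at most $\delta/2+(n+1)\delta'\le2\delta/3$.

We compare the learner with the deterministic action
$$y=\alpha x_\star,\qquad \alpha=\frac z{z+(h-\Delta)_+}\in(0,1],$$
and split the regret of round $t$ as
$$(x_\star-x_t)^\top\theta_\star=\underbrace{(x_\star-y)^\top\theta_\star}_{\text{Term I}}+\underbrace{(y-x_t)^\top\theta_\star}_{\text{Term II}}. \tag{6}$$
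Since $x_\star^\top\theta_\star\le1$, Term I is at most $1-\alpha\le(h-\Delta)_+/z$.

For Term II, we measure how far the reward of $y$ lies above the largest lower confidence bound. With $b=(\beta+\gamma)\rho$, put
$$\ell_t=\max_{x\in\mathcal D_t^s}\big(x^\top\hat\theta_t-\gamma\|x\|_{A_t^{-1}}\big),\qquad m_t=\min\{(y^\top\theta_\star-\ell_t)_+,\ b\}.$$
Both are $\mathcal F_{t-1}$-measurable. Define also the coin flip
$$I_t=\mathbf 1\big\{y^\top\tilde\theta_t\ge y^\top\hat\theta_t+\beta_t\|y\|_{A_t^{-1}}\big\}.$$
The first lemma is deterministic. It says that $m_t$ controls Term II in every round, and that $w_t$ controls $m_t$ whenever $I_t=1$.

**Lemma 3.1.** *On $\mathcal E$, for every $t$,*
$$(y-x_t)^\top\theta_\star\le m_t+(\beta+\gamma)w_t\qquad\text{and}\qquad I_tm_t\le2\gamma w_t. \tag{7}$$

*Proof.* Every $v\in\mathcal C_t$ satisfies $\|v-\theta_\star\|_2\le2\beta/\sqrt\mu$. Hence $y^\top Bv\le\alpha(z-\Delta+h)\le z$. Also $y\in\mathcal D_0$ by Assumption 3, so $y\in\mathcal D_t^s$.

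Taking $x=y$ in the definition of $\ell_t$ gives
$$\ell_t\ge y^\top\theta_\star-(\beta+\gamma)\|y\|_{A_t^{-1}}\ge y^\top\theta_\star-b.$$
Thus $m_t=(y^\top\theta_\star-\ell_t)_+$.

By Cauchy–Schwarz, $|x^\top(\tilde\theta_t-\hat\theta_t)|\le\gamma\|x\|_{A_t^{-1}}$ for all $x$. As $x_t$ maximizes $x^\top\tilde\theta_t$ over $\mathcal D_t^s$,
$$\ell_t\ \le\ x_t^\top\tilde\theta_t\ \le\ x_t^\top\hat\theta_t+\gamma w_t\ \le\ \ell_t+2\gamma w_t. \tag{8}$$
The lower bound in (8) gives the first claim:
$$y^\top\theta_\star\le m_t+\ell_t\le m_t+x_t^\top\tilde\theta_t\le m_t+x_t^\top\theta_\star+(\beta+\gamma)w_t .$$
If $I_t=1$, the upper bound gives the second:
$$y^\top\theta_\star\le y^\top\hat\theta_t+\beta_t\|y\|_{A_t^{-1}}\le y^\top\tilde\theta_t\le x_t^\top\tilde\theta_t\le\ell_t+2\gamma w_t. \qquad\blacksquare$$

Because $m_t$ is fixed before the coin $I_t$ is flipped, the rounds with $I_t=1$ carry a proportional share of $\sum m_t^2$.

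**Lemma 3.2.** *With probability at least $1-\delta/4$,*
$$\frac p2\sum m_t^2\le\sum I_tm_t^2+b^2\log\frac4\delta. \tag{9}$$

*Proof.* We have $I_t=1$ exactly when $(A_t^{-1/2}y)^\top\eta_t\ge\|A_t^{-1/2}y\|_2$. So (4) gives $\mathbb P(I_t=1\mid\mathcal F_{t-1})\ge p$ for every history. Since $q_t=m_t^2/b^2$ is $\mathcal F_{t-1}$-measurable and lies in $[0,1]$,
$$\mathbb E[e^{-I_tq_t}\mid\mathcal F_{t-1}]\le1-p(1-e^{-q_t})\le1-pq_t/2\le e^{-pq_t/2}.$$
By the tower rule, $\mathbb E\exp\big(\sum(p/2-I_t)q_t\big)\le1$. Markov's inequality gives (9). $\blacksquare$

Summing over the rounds now gives the result.

**Theorem 3.3.** *Let Assumptions 1–3 and (2) hold, with any $\Delta\ge0$ and any scale $k_t$. With probability at least $1-\delta$, all actions of Safe-LTS are safe and*
$$R(T)\le2T'+\frac{n(h-\Delta)_+}z+\Big(\beta+\gamma+\gamma\sqrt{\frac8p}\Big)\sqrt{2n\Lambda}+(\beta+\gamma)\rho\sqrt{\frac{2n}p\log\frac4\delta}. \tag{10}$$

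*Proof.* With probability at least $1-\delta$, both $\mathcal E$ and (9) hold, and we work on this event. All actions are safe, because $\mathcal D^w$ is safe and $\theta_\star\in\mathcal C_t$. Each round of the first phase costs at most $2$, by Assumption 2 and the symmetry of $\mathcal D^w$.

The widths are summed by the usual determinant argument [1, 2]. We have $w_t\le\rho\le1$ and $\det A_{t+1}=(1+w_t^2)\det A_t$. Therefore
$$\sum w_t^2\le2\sum\log(1+w_t^2)=2\log\frac{\det A_{T+1}}{\det A_{T'+1}}\le2\Lambda, \tag{11}$$
where we used $\det A_{T+1}\le(\operatorname{tr}A_{T+1}/d)^d\le(\lambda+TL^2/d)^d$ and $\det A_{T'+1}\ge\mu^d$.

By (7) and (11), $\sum I_tm_t^2\le8\gamma^2\Lambda$. So (9) gives
$$\sum m_t^2\le\frac{16\gamma^2\Lambda}p+\frac{2b^2}p\log\frac4\delta .$$
Finally, (6), (7) and Cauchy–Schwarz give
$$R(T)\le2T'+\frac{n(h-\Delta)_+}z+\sqrt{n\sum m_t^2}+(\beta+\gamma)\sqrt{n\sum w_t^2}.$$
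Substituting the bounds on the two sums, and using subadditivity of the square root, yields (10). $\blacksquare$

The two guarantees of [10] correspond to two choices of $T'$.

### 3.1. Problem dependent upper bound

Let $\Delta>0$ and $k_t=1$. The inequality $h\le\Delta$ is equivalent to
$$T'\ge\frac{8L^2\|B\|_2^2\beta^2}{\lambda_-\Delta^2}-\frac{2\lambda}{\lambda_-}, \tag{12}$$
which is the exploration length that [10] takes from [9]. Under (12), the second term of (10) vanishes. Conditions (2) and (12) are met by some $T'=\mathcal O(\log T)$, and then $R(T)=\widetilde{\mathcal O}(\sqrt T)$.

### 3.2. General upper bound

For $\Delta=0$, the scale derived in [10, Section 3.2] is
$$k_t=1+\frac2z\|B\|_2\sqrt{\frac{\lambda+(t-1)L^2}\mu}. \tag{13}$$
(In [10, Eq. (12)], the product $\lambda_-T'$ in $\mu$ is misprinted as a sum.)

Take $T'$ of order $T^{2/3}$. Then $h=\widetilde{\mathcal O}(T^{-1/3})$ and $\gamma=\widetilde{\mathcal O}(T^{1/6})$, so (10) gives $R(T)=\widetilde{\mathcal O}(T^{2/3})$. The same rate follows from (10) with $k_t=1$, for every $\Delta\ge0$. The inflation (13) is therefore unnecessary.

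## 4. COMPARISON OF CONSTANTS

The regret analysis is complete. This section only checks that (10) also implies the explicit bound of [10]. In our notation, [10, Eq. (16)] and its variant for $\Delta=0$ both read $R(T)\le U(\Lambda_0)$, where
$$U(s)=2T'+\Big(\beta+\gamma+\frac{4\gamma}p\Big)\sqrt{2ns}+\frac{4\gamma\rho}p\sqrt{8n\log\frac4\delta},\qquad \Lambda_0=d\log\frac{TL^2}{d\mu}.$$
The quantity $\Lambda_0$ is $\Lambda$ with $d\lambda$ dropped from the numerator. This tacitly assumes that $\lambda$ is small compared with $T$.

**Proposition 4.1.** *In the setting of Section 3.1, or with the scale (13), the right side of (10) is at most $U(\Lambda)$. If $\lambda\le TL^2/(4d)$, it is at most $U(\Lambda_0)$.*

*Proof.* Applying (4) to $u$ and $-u$ gives $\mathbb P(\|\eta_t\|_2\ge k_t)\ge2p$, so $p\le1/2$. Let $f(s)=cd\log(c'd/s)$. Condition (5) forces $c'd\ge1$, and $f(s)\ge1$ for $s<2p$. For $j=1/(2p)\ge1$ we have $(\delta')^j<e^{-j}<2p$, and hence $1\le f((\delta')^j)\le jf(\delta')$. It follows that
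$$\beta k_T\le\frac\gamma{\sqrt{2p}}\le\frac\gamma{2p},\qquad \beta+\gamma\le\gamma\sqrt{\frac2p}\le\frac\gamma p. \tag{14}$$
So the last term of (10) is at most the last term of $U$.

The second term of (10) is zero in Section 3.1. For the scale (13), note that $d\lambda_-\le\mathbb E\|x_1\|_2^2\le L^2$. Together with $\log x\ge1-1/x$ and $T\ge2$, this gives
$$2\Lambda\ge\frac{2nL^2}{\lambda+TL^2}\ge\frac{nL^2}{\lambda+(T-1)L^2}.$$
Consequently
$$\frac{nh}z=\frac{\beta(k_T-1)\,nL}{\sqrt{\lambda+(T-1)L^2}}\le\frac\gamma{2p}\sqrt{2n\Lambda}.$$
As $\sqrt{8/p}\le2/p$, in both cases the two middle terms of (10) total at most $\big(\beta+\gamma+\frac{5\gamma}{2p}\big)\sqrt{2n\Lambda}$. This proves the first claim.

If $\lambda\le TL^2/(4d)$, then $d\mu\le\frac34TL^2$, so $\Lambda_0\ge d\log\frac43$ and $\Lambda\le\Lambda_0+d\log\frac54\le2\Lambda_0$. The second claim follows because, by (14),
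$$\sqrt2\Big(\beta+\gamma+\frac{5\gamma}{2p}\Big)\le\beta+\gamma+\Big(\frac7{\sqrt2}-1\Big)\frac\gamma p\le\beta+\gamma+\frac{4\gamma}p. \qquad\blacksquare$$

**Remark (very large $\lambda$).** Suppose $\lambda>TL^2/(4d)$. Then $\beta\ge LS\sqrt{T/(4d)}$, and $\gamma/p\ge2\beta$ by (14). If $\Lambda_0\ge d/10$, the middle term of $U(\Lambda_0)$ is at least $9\beta\sqrt{2n\Lambda_0}\ge2LSn$, the trivial bound for the second phase. So the printed inequality holds for every $\lambda$ that makes its logarithm at least $1/10$.

Some such restriction is necessary. Take $d=1$, $\mathcal D_0=\mathcal D^w=[-1,1]$, $\theta_\star=S=L=1$, $B=R=0$ and $\eta_t\sim\mathcal N(0,1)$. Fix $T'$ and let $\lambda=T-T'/2$. Then $\Lambda_0=0$ and $U(\Lambda_0)=\mathcal O(\sqrt{T\log T})$. However, $x_t=-1$ whenever $\eta_t<-2$, so the regret is linear with probability tending to one. The bounds (10) and $U(\Lambda)$ need no restriction on $\lambda$.

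## 5. CONCLUSION

We derived both regret guarantees of Safe-LTS from one bound. Safety enters the regret analysis only through a fixed action that belongs to every estimated safe set. Anti-concentration enters only through one coin flip per round. The resulting bound scales as $1/\sqrt p$ and gives the $\widetilde{\mathcal O}(T^{2/3})$ rate with the ordinary LTS perturbations. The argument does not address whether that rate can be improved when $\Delta=0$.
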